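# A universal polynomial controller for continuously steerable polynomial systems with stabilizable linearization

Claude

*Autonomous unpublished manuscript*

(2027.1)

**Abstract:** Dynamic extension can replace the implicit equations of a feedback design by differential equations. We show that, for polynomial plants of given dimensions and degree, this can be done by one formula. There is a single dynamic controller, polynomial in the plant state, its own state and the plant's coefficients, that globally stabilizes every plant with two properties. The linearization at the origin must be stabilizable. Every ball must be steerable arbitrarily close to the origin by open-loop controls that depend continuously on the initial state and vanish for the zero state. The plant state then converges exponentially, and the controller state stays bounded, from every initial condition. Both properties are necessary for semiglobal exponential stabilization by any continuous dynamic feedback with unique solutions. The result covers polynomial pure-feedback plants with surjective links and stabilizable linearization, whatever their other singularities. The controller has two oscillators, whose states lie on circles, and it uses the exact coefficients. Its order and degree are far too large for practical use.

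## 1. Introduction

Many nonlinear designs end in an equation that cannot be solved in closed form. For backstepping [1] on a pure-feedback plant, it is the algebraic equation for the virtual control. Zhang and Qian [2] made the unknown a state of the controller and drove the residual to zero. Their controller is explicit, but it needs a triangular plant, invertible Jacobians and a suitable initial controller state. Related devices are dynamic inversion by time-scale separation [3] and the local dynamic solutions of the Hamilton–Jacobi equation in [4]. This raises a general question: can dynamic extension remove every implicit step from stabilization?

For polynomial plants, an explicit controller should use only additions, multiplications and integrators. The available results do not provide one. Sontag's universal formula [5] needs an affine input and a known control Lyapunov function. Sum-of-squares designs [6] impose sufficient conditions, and polynomial regulators [7] are in general local. Triangular plants with surjective but singular links are globally controllable [8], and their regular equilibria are globally stabilizable by periodic feedback [9], but that feedback is not polynomial.

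Polynomial differential equations are known to be expressive. Bournez and Pouly [10] found one that approximates any continuous function of time. Its initial state must be chosen exactly, and arbitrarily close initial states blow up. The online computation in [11] treats inputs that stay nearly constant, and uses either a fixed initial state or a non-polynomial right-hand side. Robust computation by steady states gives only algebraic functions [12]. A global stabilizer must recover from any initial state and follow a moving input, before the plant escapes to infinity.

In this paper we construct a polynomial filter with one oscillator that meets these demands for any computable function, given a bound on the speed of the input (Theorem 2). From it we obtain one polynomial controller, with two oscillators, for all plants of given dimensions and degree that satisfy Assumptions 1 and 2 below (Theorem 1). Consequently, if a polynomial plant can be exponentially stabilized on each ball by some continuous controller with unique solutions, then substituting its coefficients into a fixed formula stabilizes it globally. No Lyapunov function, gain or tuning constant has to be supplied.

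Several ingredients are borrowed. The cubic targeting equation is due to Branicky [13]. Richardson [14] used sines to test integrality and to scan a lattice. The joining of local choices in Sec. 3.4 follows the idea of Uspenskij's selection theorem [15], and applying controls in successive time slots follows Coron and Rosier [16].

## 2. Basic tools

For a linear plant $\dot x=Ax+Bu$, the desired formula is classical:

$$u=-B^{\mathrm T}\Pi x,\qquad \dot\Pi=A^{\mathrm T}\Pi+\Pi A-\Pi BB^{\mathrm T}\Pi+I,\qquad \Pi(0)\ge0 \tag{1}$$

It is polynomial in $(A,B,x,\Pi)$ and works for every stabilizable pair. Like the controller in [2], it follows one regular root of an algebraic equation. A general nonlinear plant offers no such root. We will use instead an equation with integer unknowns, and search for its solutions repeatedly.

Throughout, $|\cdot|$ is the Euclidean norm, $\mathbb B_R$ is the closed ball of radius $R$ about the origin, and $t_+=\max(t,0)$. The first lemma lets a state store the result of a search.

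**Lemma 1:** Let $Z'=\gamma|v-Z|^2(v-Z)$ on a compact interval $I$, where $\gamma\ge0$ and $v$ are continuous. Let $\mathcal B$ be a closed ball of radius at most 1, and let $r=\operatorname{dist}(v,\mathcal B)$. At the right end of $I$,

$$\operatorname{dist}(Z,\mathcal B)\le 2\Big(\int_I\gamma\Big)^{-1/2}+10\int_I\gamma\, r(1+r)^2 \tag{2}$$

*Proof.* Where $\varrho=\operatorname{dist}(Z,\mathcal B)$ is positive, $\varrho'\le\gamma|v-Z|^2(r-\varrho)$. If $\varrho\ge2r$, then $|v-Z|\ge\varrho-r\ge\varrho/2$. If $\varrho<2r$, then $|v-Z|\le3r+2$. In both cases
$$\varrho'\le-\gamma\varrho^3/8+10\gamma r(1+r)^2 .$$
Subtract the running integral of the last term from $\varrho$. The difference $\tilde\varrho$ satisfies $(\tilde\varrho^{-2})'\ge\gamma/4$ wherever it is positive, which gives (2). ∎

We use the language of computable analysis [17]. A *name* of $b\in\mathbb R^s$ is a sequence of rational vectors $b_i$ with $|b-b_i|_\infty<2^{-i}$. A function on a set $Y\subset\mathbb R^s$ is *computable* if one algorithm evaluates it to any requested accuracy from any name of any $b\in Y$. Nothing is required outside $Y$, and membership in $Y$ need not be decidable. Computable functions are continuous. Algorithms will occur only in the proofs.

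**Lemma 2:** Let $Y\ne\emptyset$. Suppose that an algorithm, on every name of every $b\in Y$, returns a finite object that is admissible for $b$, in any given sense. The object may depend on the name. Then there is a computable sequence $(O_i,o_i)_{i\ge1}$ of rational open cubes and objects such that the cubes cover $Y$ and $o_i$ is admissible for every $b\in O_i\cap Y$. The function

$$\ell(b)=-\log_2\max_i\min\{2^{-i},\operatorname{dist}_\infty(b,\mathbb R^s\setminus O_i)\} \tag{3}$$

is computable on $Y$. For each $b\in Y$, some $O_i$ with $i\le\ell(b)$ contains the open cube of half-side $2^{-\ell(b)}$ about $b$.

*Proof.* Run the algorithm on all finite lists $(b_0,\dots,b_k)$. Whenever it returns $o$ without reading further, record $(O,o)$ for every rational open cube $O\subset\bigcap_{i\le k}\{|b-b_i|_\infty<2^{-i}\}$. Each point of $O\cap Y$ has a name beginning with that list, so $o$ is admissible for it. These cubes cover $Y$. The maximum in (3) is positive and attained on $Y$, and its first $k$ terms give it to within $2^{-k}$. A maximizing index has the stated property. ∎

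In particular, suppose that the objects are positive integers and that admissible means large enough. Then

$$\sum_i o_i\,(\ell(b)+1-i)_+ \tag{4}$$

is a computable function that is large enough at every $b\in Y$.

Finally, we use the theorem of Davis, Putnam, Robinson and Matiyasevich [18]. For every recursively enumerable set $\mathcal S$ of integer vectors there is a polynomial $D$ with integer coefficients such that $\mathbf s\in\mathcal S$ if and only if $D(\mathbf s,\zeta)=0$ for some integer vector $\zeta$.

## 3. Universal polynomial controller

### 3.1 Main results

Fix positive integers $n,m,d$, and consider the plant

$$\dot x=f_a(x,u),\qquad x\in\mathbb R^n,\quad u\in\mathbb R^m \tag{5}$$

where $f_a$ is a polynomial map of degree at most $d$, $f_a(0,0)=0$, and $a$ is the real vector of its coefficients.

**Assumption 1:** The linearization $(A,B)$ of (5) at $(0,0)$ is stabilizable.

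**Assumption 2:** For all $R>r>0$ there are $T>0$ and a continuous map $U:\mathbb B_R\times[0,T]\to\mathbb R^m$, with $U(0,\cdot)=0$, such that for every $\xi\in\mathbb B_R$ the solution of $\dot x=f_a(x,U(\xi,t))$, $x(0)=\xi$, exists on $[0,T]$ and satisfies $|x(T)|<r$.

Let $\mathcal A$ be the set of all $a$ satisfying both assumptions. They assert existence only, and the controller is given neither a stabilizing gain nor the maps $U$.

The controller has states $\xi\in\mathbb R^n$, a real vector $z$, and two angles $\theta,\psi$. An angle enters only through its cosine and sine, which may be regarded as states on the unit circle. Write $p=(x,\xi)$. One block of $z$ is $Z=(Z_1,Z_2,Z_3)\in\mathbb R^{m\times2n}\times\mathbb R\times\mathbb R$.

**Theorem 1:** There are polynomial maps $G,\Omega$ with coefficients in $\mathbb Z[\pi]$, depending only on $n,m,d$, such that the controller

$$u=Z_1p,\qquad \dot\xi=Z_2(x-\xi),\qquad \dot\psi=Z_3 \tag{6}$$

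$$\dot z=\sigma\,G(w,z,\cos\theta,\sin\theta),\qquad \dot\theta=\sigma\,\Omega(w,z,\cos\theta,\sin\theta) \tag{7}$$

$$w=(a,p,\cos\psi,\sin\psi),\qquad \sigma=1+|f_a(x,u)|^2+Z_2^2|x-\xi|^2+Z_3^2 \tag{8}$$

has the following properties for every $a\in\mathcal A$.

i) Every closed-loop solution exists for all $t\ge0$, and $z$ is ultimately bounded by a constant depending only on $a$.

ii) There is $\mu>0$, and for each compact set of closed-loop initial states there is $C$, such that

$$|p(t)|+|u(t)|\le Ce^{-\mu t}|p(0)|,\qquad t\ge0 \tag{9}$$

Conversely, suppose that for each $R$ there are a continuous finite-dimensional dynamic controller, possibly time-varying, an initial controller state, and constants $C,\mu>0$ with this property: the closed-loop solutions with $x(0)\in\mathbb B_R$ are unique, exist for all $t\ge0$, and satisfy $|x(t)|+|u(t)|\le Ce^{-\mu t}|x(0)|$. Then $a\in\mathcal A$.

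The theorem follows from two results. The first concerns the filter (7) alone.

**Theorem 2:** Let $X\subset\mathbb R^s$ be nonempty, and let $\Phi:X\to\mathbb R^k$ and $\varepsilon:X\to(0,1]$ be computable. There is a polynomial filter of the form (7), with coefficients in $\mathbb Z[\pi]$ and with a block $Z\in\mathbb R^k$ of $z$ as output, that has the following properties. Let $w:[0,T)\to X$ be $C^1$, where $T\le\infty$, and let $\sigma$ be continuous with $\sigma\ge\max(1,|\dot w|)$. For every initial state:

i) The solution exists on $[0,T)$, and $z$ is bounded if $w$ stays in a compact subset of $X$.

ii) Whenever $\int_0^t\sigma\ge1$,

$$|Z(t)-\Phi(w(t))|\le\varepsilon(w(t)) \tag{10}$$

iii) If $\int_0^t\sigma\ge1$ and $w([0,t])$ lies in a compact set $Y\subset X$, then $|z(t)|$ is bounded by a constant depending only on $Y$.

The second result supplies the function to be tracked.

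**Proposition 1:** On $X=\mathcal A\times\mathbb R^{2n}\times S^1$ there are computable functions $\Phi$ and $\varepsilon$, with $0<\varepsilon\le1$, that have the following property. For each $a\in\mathcal A$ there is $\mu>0$, and for each $R$ there is $C$, such that every solution of (5), (6) with $|p(0)|\le R$ and with a continuous $Z$ obeying (10) satisfies $|p(t)|\le Ce^{-\mu t}|p(0)|$ on its interval of definition.

### 3.2 Proof of Theorem 1

Apply Theorem 2 to the functions of Proposition 1. They depend only on $n,m,d$, and so does the filter. By (8), $\sigma=1+|\dot w|^2\ge\max(1,|\dot w|)$.

Fix $a\in\mathcal A$ and a maximal closed-loop solution. Until $\int_0^t\sigma$ reaches 1, at most one unit of time passes and $p$ moves a distance of at most 1. After that, (10) holds and Proposition 1 applies. Thus $p$ is bounded, $z$ is bounded by Theorem 2 i), and the solution exists for all $t\ge0$. Eventually $|p|\le1$. Theorem 2 iii), applied from that time on, proves i).

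On the time interval $[0,1]$, solutions starting in a compact set stay in a compact set, on which $|\dot p|\le C|p|$. Gronwall's inequality and Proposition 1 give the bound on $p$ in (9). By (10), $Z$ is uniformly bounded along these solutions, which gives the bound on $u$.

For the converse, let $U(\xi,t)$ be the control generated from $x(0)=\xi$. It is continuous by uniqueness of solutions, and it vanishes for $\xi=0$. This gives Assumption 2. If Assumption 1 failed, there would be $\eta\ne0$ with $\eta^*A=\lambda\eta^*$, $\eta^*B=0$ and $\operatorname{Re}\lambda\ge0$. Variation of constants would give
$$\eta^*x(0)=-\int_0^\infty e^{-\lambda t}\,O(|x|^2+|u|^2)\,\mathrm dt=O(|x(0)|^2)$$
for all small $x(0)$, which is impossible. ∎

### 3.3 Proof of Theorem 2

The filter scans a lattice once per revolution of $\theta$, looking for a solution of an implicit equation. It stores what it finds in $Z$. A slow state $\nu$ enlarges the scan when nothing is found.

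**Step 1: The implicit equation.** From a name of $w\in X$ one can find rational $\eta$ and $\epsilon>0$ with $|\eta-\Phi(w)|\le\epsilon\le\varepsilon(w)/4$. Lemma 2 gives a sequence $(O_i,\eta_i,\epsilon_i)$. Let $\mathcal S$ consist of the triples $(q,\alpha,\beta)\in\mathbb Z_{>0}\times\mathbb Z^s\times\mathbb Z^k$ such that, for some $i$,
$$\{w:|qw-\alpha|\le s+2\}\subset O_i,\qquad |\beta/q-\eta_i|+1/q<\epsilon_i .$$
This set is recursively enumerable. Taking $q$ large shows that the open balls $|qw-\alpha|<s$ belonging to its triples cover $X$. For a triple in $\mathcal S$ and $w\in X$,

$$|qw-\alpha|\le s+2,\ \ |qv-\beta|\le1\quad\Longrightarrow\quad |v-\Phi(w)|\le\frac{\varepsilon(w)}2,\ \ \frac1q\le\frac{\varepsilon(w)}2 \tag{11}$$

Let $D$ be a Diophantine polynomial for $\mathcal S$, and put

$$E=D(q,\alpha,\beta,\zeta)^2+|qv-\beta|^2+\big(|qw-\alpha|^2+\tau^2-s^2\big)^2 \tag{12}$$

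We regard $E=0$ as an equation with real unknowns $(v,\tau)$ and integer unknowns $(q,\alpha,\beta,\zeta)$. It is solvable for every $w\in X$. By the covering property, the solutions can be chosen bounded on each compact subset of $X$.

**Step 2: The filter.** Let $L$ be the total number of scalar unknowns, and set

$$P=2\deg E+1,\qquad Q=(4L+1)(P+1)+2,\qquad M=2Q+3P+10 \tag{13}$$

The state is $z=(\nu,c_1,\dots,c_L,Z)$, with $\nu\in\mathbb R$ and $c_j\in\mathbb C$. For a large integer $N_0$, define

$$N=N_0+\nu^2,\quad \Lambda=N^{P+1},\quad c_0=e^{\mathrm i\theta},\quad y_j=N^P\operatorname{Im}c_{j-1}\quad(1\le j\le L+1) \tag{14}$$

Split $y=(y^{\rm re},y^{\rm int},y_{L+1})$ according to the real and integer unknowns. In $E$, substitute $(v,\tau)=y^{\rm re}/N$, and substitute $y^{\rm int}$ for the integer unknowns. Put

$$h=NE+\frac{|w|^2+|y|^2}{N^3},\qquad \chi=\frac1{1+h^M},\qquad g_j=\frac{\Lambda^{4j}}{1+(\Lambda y_j)^{8j(P+1)}} \tag{15}$$

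With a prime denoting $\mathrm d/\mathrm d\theta$, the equations are

$$\nu'=N^{-Q}-\frac{\nu\chi}{N},\qquad Z'=N^{Q+6}\chi\,|v-Z|^2(v-Z) \tag{16}$$

$$c_j'=\mathrm i\pi y_j'c_j+g_j|1-c_j|^2(1-c_j),\qquad 1\le j\le L \tag{17}$$

Here $y_j'$ is obtained by differentiating (14). It involves only $\nu'$ and $c_{j-1}'$, so there is no algebraic loop. The right-hand sides are rational functions with a common polynomial denominator $\Delta\ge1$. Take $\Omega=N^{Q+4}\Delta$ and $G=\Omega z'$. Then (7) is polynomial with coefficients in $\mathbb Z[\pi]$.

Since $\dot\theta\ge1$, we use the real lift of $\theta$ as time, starting at $\theta_0$. All statements below refer to times at which the solution is defined. For a $\theta$-interval $I$, define its *mass* by
$$\mathfrak m(I)=\int_IN^{-Q-4}\,\mathrm d\theta .$$
Since $\sigma\,\mathrm dt=\mathrm d\theta/\Omega$, the mass bounds both $\int\sigma\,\mathrm dt$ and the distance travelled by $w$ during $I$.

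In this section $C$ denotes constants independent of $N_0$, of the input and of the solution. We choose $N_0$ last. From (16), $|\nu'|\le2$ and $|N'|\le3$. Hence, for large $N_0$, each of the finitely many powers of $N$ used below varies by a factor of at most 2 on any interval of length 7.

Also, $|c_j|$ does not increase when $|c_j|\ge1$, and $|Z|$ does not increase when $|Z|\ge|v|$. Thus $z$ is bounded as long as $\nu$ is bounded.

**Step 3: Calibration.** We claim that for $\theta\ge\theta_0+7j$,

$$|c_j-e^{\mathrm i\pi y_j}|\le N^{-P}\quad(1\le j\le L),\qquad |y_{j+1}'|\le\Lambda^{4j+1}\quad(0\le j\le L) \tag{18}$$

and that, from this time on, $y_{j+1}$ takes both values $\pm1$ in every interval of length $2\pi$. For $j=0$ this follows from $y_1=N^P\sin\theta$.

Assume the claim for $j-1$. Fix $\bar\theta\ge\theta_0+7j$, let $I=[\bar\theta-7,\bar\theta]$, and let bars denote values at $\bar\theta$. The functions $V=e^{-\mathrm i\pi y_j}$ and $W=c_jV$ satisfy
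$$W'=g_j|V-W|^2(V-W).$$
Let $\mathcal B$ be the disc of radius $\bar N^{-P}/2$ about 1.

The function $y_j$ has a zero in $I$, and $|y_j'|\le\Lambda^{4j-3}$. Hence $|\Lambda y_j|\le1$ on a subinterval of length at least $\bar\Lambda^{2-4j}/C$, and $\int_Ig_j\ge\bar\Lambda^2/C$. On the other hand, $V\notin\mathcal B$ implies $|y_j|>\bar N^{-P}/(2\pi)$. Then $|\Lambda y_j|\ge\bar N/C$, and so $g_j\le C\bar\Lambda^{-4j}$.

Since $\operatorname{dist}(V,\mathcal B)\le2$, Lemma 1 gives
$$\operatorname{dist}(W(\bar\theta),\mathcal B)\le C/\bar\Lambda\le\bar N^{-P}/2 .$$
This proves the first bound in (18). It follows that $|c_j|\le2$ and $|c_j'|\le C\Lambda^{4j}$, which proves the second. Finally, when $y_j=\pm1/2$ we have $\pm y_{j+1}\ge N^P-1$. This completes the induction.

**Step 4: What the gate $\chi$ lets through.** Call a time $\theta\ge\theta_0+7L$ *open* if $h<N/2$. At all other times after $\theta_0+7L$, $\chi\le CN^{-M}$.

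At an open time, $E<1/2$ and $|w|^2+|y|^2<N^4/2$. By (14) and (18), $|\sin\pi y_j|\le2N^{2-P}$ for $j\le L$. So $y_j$ lies within $N^{2-P}$ of an integer. Rounding $y^{\rm int}$ changes $E$ by at most $CN^{2\deg E-P}=C/N$, so $E<1$ after rounding.

Since $D$ takes integer values, the rounded triple belongs to $\mathcal S$. Moreover $q\le N^2$, $|qv-\beta|<1$ and $|qw-\alpha|<s+1$. By (11), at every open time,

$$\bar w\in X,\ \ |\bar w-w|\le N^{-2}\quad\Longrightarrow\quad|v-\Phi(\bar w)|\le\frac{\varepsilon(\bar w)}2,\ \ N^{-2}\le\frac{\varepsilon(\bar w)}2 \tag{19}$$

**Step 5: Tracking.** A *window* is an interval $J=[2\pi i,2\pi(i+1)]$ with $i\in\mathbb Z$. A subscript $J$ denotes the value at its left end. If $\nu$ changes by at least $N_J^{-Q}$ across $J$, from $\nu_J$ to $\nu_J^+$, then

$$\mathfrak m(J)\le C\,\Big|\int_{\nu_J}^{\nu_J^+}(N_0+\nu^2)^{-4}\,\mathrm d\nu\Big| \tag{20}$$

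Call $J$ *active* if $\int_J\chi\ge N_J^{-Q}$. Across an inactive window, $\nu$ increases by at least $(\pi-1)N_J^{-Q}$, so (20) applies.

Suppose that an interval $I$ starts at $\vartheta$, that $\nu(\vartheta)\ge0$, and that $I$ contains at most one active window. Then $\nu\ge0$ on $I$. Apart from at most three pieces of length at most $2\pi$, the interval consists of at most two runs of inactive windows. Along each run, the values of $N$ at the window ends increase. Summing (20), we obtain

$$N\ge N(\vartheta)/2\ \text{ on }I,\qquad \mathfrak m(I)\le CN(\vartheta)^{-3} \tag{21}$$

While $\nu\le0$, we have $\nu'\ge N^{-Q}$. Hence the times with $\nu<0$ form an initial interval of mass at most $CN_0^{-3}$. Let $\theta_1$ be the first time at which both $\theta\ge\theta_0+7L$ and $\nu\ge0$. The mass accumulated before $\theta_1$ is at most $CN_0^{-3}$.

Now let $\int_0^t\sigma\ge1$. For large $N_0$, the time $\theta_1$ has been reached, and (21) shows that $[\theta_1,\theta(t)]$ contains an active window. Let $J$ be the last one, and let $I$ run from the left end of $J$ to $\theta(t)$. Put $\bar w=w(t)$, and let $\mathcal B$ be the ball of radius $\varepsilon(\bar w)/2$ about $\Phi(\bar w)$.

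At each open time $\vartheta\in I$, (21) applied to $[\vartheta,\theta(t)]$ gives $|\bar w-w(\vartheta)|\le N(\vartheta)^{-2}$. By (19), $v(\vartheta)\in\mathcal B$. Since $M>Q$, the active window $J$ contains an open time. Therefore $\varepsilon(\bar w)\ge N_J^{-2}$, and $\mathcal B$ contains a point of norm at most $2N_J$.

Apply Lemma 1 to $Z$ on $I$, with $\gamma=N^{Q+6}\chi$. We have $\int_I\gamma\ge N_J^6/2$. At open times $r=0$. At the other times $r\le CN^P$, so
$$\gamma r(1+r)^2\le CN^{Q+6-M+3P}=CN^{-Q-4}.$$
By (21),
$$\operatorname{dist}(Z(t),\mathcal B)\le CN_J^{-3}\le\varepsilon(\bar w)/2 .$$
This proves ii) wherever the solution is defined.

**Step 6: Boundedness.** Let $w$ stay in a compact set $Y\subset X$. Consider a window $J$ after $\theta_0+7L$ with $\nu_J\ge\nu_Y$, where the threshold $\nu_Y$ will be taken large in terms of $Y$.

Choose an exact solution of $E=0$ at $w_J$, of norm at most $C_Y$. Form an integer vector $(k_1,\dots,k_L)$ by multiplying its real unknowns by $N_J$ and rounding, and keeping its integer unknowns. Put $k_{L+1}=0$.

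There are nested intervals $J\supset I_1\supset\dots\supset I_{L+1}$ with
$$y_j(I_j)=[k_j-1/N_J,\ k_j+1/N_J].$$
For $j=1$ this follows from $y_1=N^P\sin\theta$. Given $I_j$, consider times in it at which $y_j=k_j\pm1/N_J$. By (18), $y_{j+1}$ has opposite signs at these times, with modulus at least $N_J^{P-1}/C>|k_{j+1}|+1$. The intermediate value theorem gives $I_{j+1}$.

By the derivative bounds in (18), all the inequalities $|y_j-k_j|\le2/N_J$ hold on a subinterval of $J$ of length at least
$$N_J^{-1}\Lambda_J^{-4L-1}/C=N_J^{1-Q}/C .$$
There, the arguments of $E$ are within $C_Y/N$ of the exact solution. As $E$ is a sum of squares, $E\le C_YN^{-2}$. Hence $h\le C_Y/N\le1$ and $\chi\ge1/2$. The change of $\nu$ across $J$ is therefore at most
$$(4\pi-\nu_J/C)\,N_J^{-Q}\le-N_J^{-Q}.$$

Consequently $\nu$ is bounded above. It is also bounded below by $\min(\nu(\theta_0),0)$, so $z$ is bounded. Taking $Y=w([0,T'])$ for each $T'<T$ proves existence on $[0,T)$, and i) follows.

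By (20), a run of windows with $\nu_J\ge\nu_Y$ has mass at most $CN_0^{-3}$, with $C$ independent of $Y$. Once a window after $\theta_0+7L$ starts below $\nu_Y$, we have $\nu\le\nu_Y+8\pi$ from then on. Thus, when $\int_0^t\sigma\ge1$,
$$0\le\nu\le\nu_Y+8\pi,\qquad |c_j|\le2,\qquad |Z|\le1+\max_Y|\Phi| .$$
This proves iii). ∎

### 3.4 Design procedure: proof of Proposition 1

Call a function of $a\in\mathcal A$ and further variables *effective* if it is computable and a Lipschitz bound in the further variables, on any given ball, can be found from a name of $a$. The functions (3) and (4) are effective, since $2^{-\ell}$ is positive and 1-Lipschitz. Arithmetic operations, finite maxima and composition preserve effectiveness. So does solving a differential equation within known bounds, by Euler's method and Gronwall's inequality. We mostly suppress $a$ in the notation.

**Step 1: Normalization.** Let $\Pi$ be the unique positive semidefinite solution of $A^{\mathrm T}\Pi+\Pi A-\Pi BB^{\mathrm T}\Pi+I=0$. It is positive definite. It is also computable on $\mathcal A$. Indeed, a rational stabilizing gain can be found by search, its cost bounds $\Pi$, and a unique zero in a known compact set can be located by subdivision.

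Replace $x$, $\xi$ and $u$ by $\lambda\Pi^{1/2}x$, $\lambda\Pi^{1/2}\xi$ and $\lambda^2(u+B^{\mathrm T}\Pi x)$. For every $\lambda$ above a bound obtained from $\Pi$ and $a$, the transformed plant $\dot x=F(x,u)$ satisfies

$$x^{\mathrm T}F(x,u)\le-\mu_0|x|^2\quad\text{for }|u|\le|x|\le3,\qquad \mu_0=\frac1{4\operatorname{tr}\Pi} \tag{22}$$

Choose $\lambda(a)$ computably by (4). The transformation preserves Assumption 2 and the form (6). It changes $Z_1$ by a computable invertible affine map. It therefore suffices to prove the proposition for $F$.

**Step 2: Plans.** A *plan* is a pair $(T,U)$, where $T$ is a positive integer and $U(\xi,t)$ is a polynomial with rational coefficients and $U(\xi,0)=0$. Let $\phi(\xi,t)$ be the solution of $\dot x=F(x,U(\xi,t))$ starting at $\xi$. We claim that for $a\in\mathcal A$, $R>3$ and $1\le r<r'\le2$, there is a plan for which $\phi$ exists on $\mathbb B_R\times[0,T]$ and

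$$|\phi(\xi,T)|<1\ \text{ on }\mathbb B_R,\qquad |\phi(\xi,t)|<r'\ \text{ on }\mathbb B_r\times[0,T] \tag{23}$$

Assumption 2 gives a continuous family $U_0$ steering $\mathbb B_R$ into the open unit ball. Cutting it off on very short time intervals, we may suppose that it vanishes at its initial and final times. Since $U_0(0,\cdot)=0$, its trajectories from some small ball $\mathbb B_\eta$ never leave the open unit ball.

First apply $u=0$ for a waiting time that depends continuously on $\xi$. Take this time to be zero outside $\mathbb B_{r'}$, and long enough on $\mathbb B_r$ to reach $\mathbb B_\eta$, as (22) permits. Then apply $U_0$ from the point reached. Finally apply $u=0$ up to a common integer time $T$.

This control is continuous, vanishes at $t=0$, and satisfies (23). The inequalities are strict, so they survive uniform approximation by a rational polynomial vanishing at $t=0$. This proves the claim.

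For rational $R,r,r'$, such a plan can be found from a name of $a$, together with an integer $R'>\max|\phi|$. One tries all plans in parallel. Existence of solutions and strict inequalities on a compact set, when true, are confirmed by numerical integration with error bounds.

**Step 3: Joining the plans.** The plan found depends on the name of $a$ and on the radius. We now obtain a control that is continuous in $b=(a,\xi)\in Y=\mathcal A\times\mathbb R^n$. Let $s$ be the dimension of $b$, let $S=2^{s+1}$, and put $r_j=1+j/S$ and $R_1(b)=4+|\xi|$.

For $j=1,\dots,S$, apply Lemma 2 to the following search. Find an integer $R>R_j(b)$, a plan satisfying (23) for $(R,r_{j-1},r_j)$, and its bound $R'$. This gives cubes $O_{ji}$, plans, bounds $R'_{ji}$ and a function $\ell_j$. Define
$$R_{j+1}(b)=R_j(b)+\sum_iR'_{ji}\,(\ell_j(b)+1-i)_+ .$$

Put $\ell=2+\max_j\ell_j$. For $(l,k)\in\mathbb Z\times\mathbb Z^s$, define the cell
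$$V_{l,k}=\{b\in Y:\ |\ell(b)-l|<1,\ |2^lb-k|_\infty<1\}.$$
Colour the cells with $1,\dots,S$ according to the parities of $(l,k)$. Cells of the same colour are disjoint.

Let $b\in V_{l,k}$, of colour $j$. Then $l>\ell_j(b)+1$. By Lemma 2, the cube $\{b':|2^lb'-k|_\infty\le1\}$ lies in some $O_{ji}$ with $i\le\ell_j(b)$. Assign to the cell the plan with the least index $i$ for which this inclusion holds. That index depends only on the cell, and it is at most $\ell_j(b)$ throughout the cell.

Let $H(t)=\min\{1,(3-4|t|)_+\}$, which is 1 for $|t|\le1/2$ and 0 for $|t|\ge3/4$. The weight of the cell is
$$\omega_{l,k}(b)=\big(1-H(|\xi|)\big)\,H(\ell(b)-l)\,H(|2^lb-k|_\infty).$$

Starting from $\xi_0=\xi$, perform $S$ moves. If $b$ lies in a cell of colour $j$ with plan $(T_j,U_j)$, move $j$ applies $U_j(\xi_{j-1},\cdot)$ for the time $t_j=\omega_{l,k}(b)T_j$ and ends at $\xi_j$. Otherwise put $t_j=0$, $U_j=0$ and $\xi_j=\xi_{j-1}$. By induction $|\xi_{j-1}|\le R_j(b)$, so every move is defined.

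By (23), $|\xi_{j-1}|\le r_{j-1}$ implies $|\xi_j|\le r_j$, whatever the weight. If $|\xi|\le1$, this applies from the start. If $|\xi|>1$, rounding $\ell(b)$ and then $2^lb$ gives a cell of weight 1, whose move ends in the unit ball. In both cases $|\xi_S|\le2$. Add a last move with $U_{S+1}=0$ and $t_{S+1}=4/\mu_0$. By (22), it ends in $|x|<1/25$.

Choose rational piecewise polynomial $C^2$ functions $\beta_1,\dots,\beta_{S+1}$ with successive disjoint supports in $(0,1)$. Each rises monotonically from 0 to 1 and then falls monotonically to 0. Put

$$U^*(\xi,\psi)=\sum_jU_j\big(\xi_{j-1},t_j\beta_j(\psi)\big),\qquad \rho^*(\xi,\psi)=\sum_jt_j\big(\beta_j'(\psi)\big)_+ \tag{24}$$

These functions are effective. To see this, note that each weight vanishes near the boundary of its cell and that $U_j(\cdot,0)=0$. For each colour, an algorithm can confirm either that $b$ lies in a particular cell or that all weights of that colour vanish near $b$. It thus obtains an explicit formula near $b$, and finitely many such neighbourhoods cover any ball of $\xi$.

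The solution $x^*(\xi,\psi)$ of $\mathrm dx/\mathrm d\psi=\rho^*F(x,U^*)$, $x(0)=\xi$, performs move $j$ while $\beta_j$ rises and rests while it falls. Hence $|x^*(\xi,1)|<1/25$. Also $U^*=0$ for $|\xi|\le1/2$.

**Step 4: An ideal loop.** Let $\beta_0\ge0$ be an effective bump with support in $(2,3)$ and integral 1. Define the following functions for $\psi\in[0,2\pi]$, and extend them and $U^*$ periodically:
$$\rho=\rho^*(\xi,\psi)\,H(|x-x^*(\xi,\psi)|),\qquad \gamma=\Gamma(x)\beta_0(\psi)|x-\xi|^2 .$$
The gain $\Gamma>0$ is chosen below. Consider the system

$$\frac{\mathrm dx}{\mathrm d\psi}=\rho\,F(x,U^*),\qquad \frac{\mathrm d\xi}{\mathrm d\psi}=\gamma\,(x-\xi) \tag{25}$$

During the steering interval $[0,1]$, $\xi$ is constant, and $x$ moves only when it is within $3/4$ of $x^*$. During the sampling interval $[2,3]$, $x$ is constant and $\xi$ moves straight towards it. Thus all solutions exist for all later phases. Bounds for them over a finite phase interval can be computed.

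A complete sampling interval gives $|x-\xi|\le(2\Gamma(x))^{-1/2}$, whatever the initial $\xi$. By Gronwall's inequality and (4), choose an effective $\Gamma$ so large that this implies two things: $|x-\xi|\le1/25$, and the next steering interval ends within $1/25$ of $x^*(\xi,1)$.

After sampling, steering and sampling again, we have $|x|<2/25$ and $|\xi|<3/25$. So every solution of (25), from any initial phase, enters $\{|p|<1/5\}$ within $4\pi+1<14$ units of phase.

**Step 5: The target and its tolerance.** For each integer $i\ge1$, consider the numbers $e\in(0,1]$ with the following property. Additive perturbations of (25) of size at most $e$ displace solutions starting in $|p|\le i$, at any phase, by at most $1/20$ during the next 14 units of phase. Let $e_i(a)$ be half their supremum. Gronwall's inequality gives a positive lower bound for $e_i(a)$ from any name of $a$.

With a positive function $\delta(a,p)$, define

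$$\Phi_1=\frac{U^*p^{\mathrm T}}{\max(|p|^2,1/4)},\qquad \Phi_2=\frac{\gamma+\delta}{\rho+\delta},\qquad \Phi_3=\frac1{\rho+\delta} \tag{26}$$

Then $\Phi_1p=U^*$. For $Z=\Phi$, the loop formed by the plant and (6), written with $\psi$ as time, is (25) with the perturbation $\delta\cdot(F(x,U^*),\,x-\xi)$.

Use (4) to choose first $1/\delta(a,p)$ and then $1/\varepsilon(a,p)$ computable and so large that $\varepsilon\le1/3$ and, for all $\psi$, the inequality $|Z-\Phi|\le\varepsilon$ implies:

- $Z_2\ge\Phi_2/2$ and $Z_3\ge\Phi_3/2$;
- the perturbation of (25) is at most $e_i$ for every $i\le|p|+1$.

Suppose that $|p|\le i$ at some time. As long as $|p|\ge i-1$, the perturbation is at most $e_i$. By Step 4, within 14 units of phase the solution reaches $|p|\le i-1$ if $i\ge2$, and $|p|<1/4$ if $i=1$. Until then it stays in a bounded set depending only on $a$ and $i$.

On bounded sets, $\dot\psi=Z_3$ has a positive lower bound. By induction on $i$, solutions with $|p(0)|\le R$ are uniformly bounded until they enter $\{|p|<1/4\}$, and they cannot stay outside it beyond a time depending only on $a$ and $R$.

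Finally, let $W=\max(|x|,|\xi|/2)$, so that $W\le|p|\le\sqrt5\,W$. On $\{W\le1/4\}$ we have $\Phi_1=0$, and hence $|u|\le|p|/3\le W$. If $W=|x|$, then (22) gives $\mathrm d|x|/\mathrm dt\le-\mu_0|x|$. If $W=|\xi|/2$, then $\mathrm d|\xi|/\mathrm dt\le-Z_2|\xi|/2$, and $Z_2$ has a positive lower bound on this set. Thus $W$ decays exponentially there, at a rate depending only on $a$. This proves Proposition 1. ∎

## 4. Further discussion

### 4.1 Pure-feedback systems with singular links

Consider the polynomial plant

$$\dot x_i=f_i(x_1,\dots,x_{i+1}),\qquad i=1,\dots,k,\qquad x_{k+1}=u \tag{27}$$

with vector blocks $x_i$ and $f_i(0)=0$.

**Corollary 1:** Suppose that each map $f_i(x_1,\dots,x_i,\cdot)$ is onto and that the linearization of (27) at the origin is stabilizable. Then conclusions i) and ii) of Theorem 1 hold.

The second condition holds, for example, if the Jacobians $\partial f_i/\partial x_{i+1}$ are invertible at the origin. They may be singular elsewhere, and the links need not be injective.

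*Proof.* We verify Assumption 2 by induction on $k$, using the standard chattering argument. Compare [8][9] for related steering results.

Regard $x_k$ as the input of the first $k-1$ blocks, and take a steering family for them. For $k=1$, take the zero family on $[0,1]$. Smooth it in $t$ and alter it on short initial and final intervals, so that it starts at $\xi_k$ and ends at 0. We obtain curves $\bar x(\xi,t)$ that satisfy the first $k-1$ equations, with
$$\bar x(\xi,0)=\xi,\qquad |\bar x(\xi,T)|<r,\qquad \bar x(0,\cdot)=0 .$$
Both $\bar x$ and $\dot{\bar x}$ are continuous in $(\xi,t)$.

By surjectivity, at each $(\xi,t)$ the vector $\dot{\bar x}_k$ is interior to a simplex with vertices $f_k(\bar x,u_j)$. This persists nearby, with the same constants $u_j$. Compactness and a partition of unity give finitely many $u_j$ and continuous convex weights $\lambda_j(\xi,t)$ with
$$\dot{\bar x}_k=\sum_j\lambda_jf_k(\bar x,u_j).$$

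Near $\xi=0$, shift the weight continuously to the value $u=0$, so that this value has weight 1 at $\xi=0$. The resulting error can be made arbitrarily small, because $\dot{\bar x}_k$ and $f_k(\bar x,0)$ both vanish at $\xi=0$.

Now cycle rapidly through the control values with these weights as duty ratios, and average the control over a much shorter time window. The resulting control is continuous in $(\xi,t)$ and vanishes for $\xi=0$. By Gronwall's inequality, its trajectories are uniformly as close to $\bar x$ as desired. ∎

### 4.2 Non-polynomial plants

If the controller may evaluate $f$, as in [2], the filter also applies to non-polynomial plants. Its coefficients then depend on the plant.

**Corollary 2:** Let $f$ and $\kappa$ be $C^1$, with $f(0,0)=0$ and $\kappa(0)=0$. Suppose that the origin of $\dot x=f(x,\kappa(x))$ is globally asymptotically stable, with Hurwitz linearization. Then there is a dynamic controller with one oscillator, polynomial in $(x,f(x,u),z,\cos\theta,\sin\theta)$ with real coefficients, for which conclusions i) and ii) of Theorem 1 hold with $p=x$.

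*Proof.* Put $\Phi(x)=\int_0^1\kappa'(tx)\,\mathrm dt$ and $u=Zx$. All solutions of the nominal loop starting in $\mathbb B_i$ enter a fixed small neighbourhood of the origin within some time $T_i$. Repeat Step 5 of Sec. 3.4, with $T_i$ in place of 14 and a local quadratic Lyapunov function in place of $W$. This gives a continuous $\varepsilon(x)$ for which the estimate of Proposition 1 holds.

The continuous functions $\Phi,\varepsilon$ are described by a countable list of rational cubes with rational approximate values and error bounds. Encode this list by digits 0 and 1 in the base-4 expansion of a real number $\lambda$. These digits can be read from any name of $\lambda$, so $\Phi$ and $\varepsilon$ are computable on $\{\lambda\}\times\mathbb R^n$. Apply Theorem 2 with $w=(\lambda,x)$ and $\sigma=1+|f(x,u)|^2$, and argue as in Sec. 3.2. ∎

### 4.3 Role of the oscillators

The angle cannot be removed from Theorem 2. Suppose that a polynomial filter on a Euclidean space had properties i)–iii) for $\Phi(w)=\sin w$ and $\varepsilon=1/2$. For constant $w$ and $\sigma=1$, all its solutions enter a bounded set, so it has an equilibrium [19]. Every such equilibrium satisfies $|Z-\sin w|\le1/2$.

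By the Tarski–Seidenberg theorem, the set of $w$ having an equilibrium with $Z>0$ is a finite union of points and intervals. But it contains every $\pi/2+2\pi j$ and no $-\pi/2+2\pi j$, a contradiction. We do not determine the least number of oscillators needed in Theorem 1.

## 5. Illustrative examples

### 5.1 Example 1: No rational static feedback

Consider

$$\dot x=x\big((u+u^3-x)^2-1\big) \tag{28}$$

The linearization is stable, and the root of the implicit equation $u+u^3=x$ gives $\dot x=-x$. Hence both assumptions hold. Any continuous static global stabilizer must satisfy $|u+u^3-x|<1$ for $x\ne0$. It therefore grows like $x^{1/3}$, which no rational function does. Theorem 1 gives a polynomial dynamic stabilizer.

### 5.2 Example 2: A singular link

Consider a link of the type studied in [9]:

$$\dot x=u\,(u^2+x^2-1) \tag{29}$$

It is onto in $u$ and has $B=-1$, so Corollary 1 applies. The set where the right-hand side is negative has two components: the upper open half of the unit disc, and the part of the lower half-plane outside the closed disc. The graph of a static global stabilizer with $u(0)=0$ would lie in the first for small $x>0$ and in the second for $x\ge1$. So no such stabilizer is continuous, and there is no continuous root through the origin to follow globally.

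The same formula, the one for $n=m=1$ and $d=7$, stabilizes both (28) and (29). Only the vector $a$ changes.

## 6. Conclusion

For polynomial plants satisfying Assumptions 1 and 2, dynamic extension removes every implicit step from global stabilization. One polynomial controller with two oscillators serves all such plants of given dimensions and degree, from every initial state. The assumptions are necessary for the exponential estimate obtained.

The result is structural. The polynomial $D$ encodes a general search, so the order, degree and speed of the controller are very large. No robustness to measurement noise or coefficient errors is claimed. Controllers of moderate size for special classes, and plants whose linearization is not stabilizable, remain to be studied.
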